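# The Best Rate That Negative Association Allows for Linear Spline Wavelet Density Estimation from a Biased Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye, Liu and Yu stated an $L^p$ risk of order $n^{-ps/(2s+1)}$ for wavelet density estimation from a negatively associated (NA) biased sample. We ask how far the most favourable NA law can improve this rate. For $n\ge4$ NA variables that are uniform on $[0,1]$, one of the first two empirical moments has $L^p$ error at least $cn^{-3-1/p}$. For large even $n$ we construct an NA sample that attains this order for all $C^4$ functions. We deduce that the best worst-case risk of the linear spline wavelet estimator, over all NA dependence structures and all resolution levels, has exact order $n^{-ps(3p+1)/(ps+3p-1)}$. This holds for large even $n$, Hölder densities of smoothness $s>2/p$ bounded away from zero, a smooth positive non-increasing biasing function, and splines on the interval of sufficiently high degree.

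**Keywords:** lower bound; wavelet; negatively associated; biased sample; density estimation; antithetic sampling

**MSC:** 62G07, 62G20, 60E15, 65C05

## 1. Introduction

Suppose that a density $g$ on $[0,1]$ must be recovered from observations $Y_1,\dots,Y_n$ with common density

$$f(y)=\frac{\eta(y)g(y)}{\mu},\qquad \mu=\int_0^1\eta(y)g(y)\,dy, \tag{1}$$

where the biasing function $\eta$ is known. Chesneau [2] studied wavelet block thresholding in this model for independent data. Liu and Xu [3], Guo and Kou [4] and, for regression, Kou and Chesneau [5] studied wavelet estimators under the following kind of dependence.

**Definition 1** ([6]). The variables $Y_1,\dots,Y_n$ are NA if
$$\operatorname{Cov}\big(G(Y_t,t\in A),H(Y_t,t\in B)\big)\le0$$
for all disjoint $A,B$ and all bounded coordinate-wise non-decreasing Borel functions $G,H$.

Ye, Liu and Yu [1] proposed block thresholding for NA samples from (1). They state that the empirical wavelet coefficients have errors of order $n^{-1/2}$, and that the $L^p$ risk on Hölder classes is of order $n^{-ps/(2s+1)}$, which they call optimal. These are the rates for independent data. However, negative dependence is also a classical means of reducing variance, so some NA samples do much better. This paper determines how much better. No result of [1] is used in the proofs.

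The closest earlier work concerns Monte Carlo integration. Haber [7,8] obtained root mean square error $n^{-3/2}$ for smooth integrands by stratification, and $n^{-5/2}$ by placing an antithetic pair in each stratum. After a random relabelling, both samples are NA. Randomized rules of arbitrarily high order exist when NA is not required [9,10]. Craiu and Meng [11] constructed NA uniform variables with a constant sum, and Koike, Lin and Wang [12] studied when constant sums are compatible with negative dependence. We know of no earlier NA sample that beats $n^{-5/2}$ on all smooth functions, and of no earlier bound on the order that an NA sample can have.

We show that the best root mean square order is exactly $n^{-7/2}$. The obstruction comes from the smallest observation. When it moves down, NA lets the other observations compensate for its effect on the mean, but not always for its effect on the second moment as well. In the other direction, we give a criterion under which a randomly relabelled stratified sample with strongly dependent strata is still NA. Together these give the exact best rate of the linear spline wavelet estimator, under the assumptions of Theorem 3.

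## 2. Notations and Assumptions

Fix an integer $d\ge3$. Let $\mathcal V_i$ be the space of $C^{d-1}$ splines of degree $d$ on $[0,1]$ with knots $j2^{-i}$. These nested spaces form the multiresolution analysis of the spline wavelets on the interval. Let $\{\phi_{ij}\}_j$ be an orthonormal basis of $\mathcal V_i$, and let $\mathcal K_i(x,y)=\sum_j\phi_{ij}(x)\phi_{ij}(y)$ be the projection kernel. We use two standard bounds:

$$|\partial_y^k\mathcal K_i(x,y)|\le C2^{i(k+1)}e^{-c2^i|x-y|}\quad(0\le k\le d),\qquad \|\mathcal K_ig-g\|_\infty\le C2^{-is}\|g\|_{C^s}\quad(0<s\le d). \tag{2}$$

The first follows from the exponential decay of the inverse B-spline Gram matrix [13] and Markov's inequality for polynomials; for $k=d$ it holds away from the knots. The second follows from the first, since $\mathcal K_i$ reproduces polynomials of degree $d$. Here $C^s$ consists of the functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s+1-\lceil s\rceil$.

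Fix $K>1$. We make two assumptions.

**(A1)** The density $g$ satisfies $1/2\le g\le K$.

**(A2)** The function $\eta$ is positive, non-increasing and infinitely differentiable on $[0,1]$.

Let $\mathcal G_s$ be the set of densities satisfying (A1) and $\|g\|_{C^s}\le K$. Let $\mathcal N_n$ be the set of laws of NA vectors $(U_1,\dots,U_n)$ with uniform marginals on $[0,1]$. Write

$$e_n(\varphi)=\frac1n\sum_{t=1}^n\varphi(U_t)-\int_0^1\varphi(u)\,du .$$

Positive constants $c,C$ may depend on $p,s,d,K,\eta$, but not on $n,i,g$ or the law in $\mathcal N_n$. The symbol $\mathcal L$ denotes a law, and inequalities between measures hold setwise.

**Remark 1.** Let $F$ be the distribution function of $f$. Increasing maps preserve NA, so the NA samples from (1) are exactly the vectors $Y_t=F^{-1}(U_t)$ with $\mathcal L(U)\in\mathcal N_n$. The law of $U$ describes the dependence and can be chosen without knowing $g$.

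## 3. Estimator and Main Results

With the weights used in [1,2], define

$$\hat\mu=\Big(\frac1n\sum_{t=1}^n\frac1{\eta(Y_t)}\Big)^{-1},\qquad \hat\alpha_{ij}=\frac{\hat\mu}{n}\sum_{t=1}^n\frac{\phi_{ij}(Y_t)}{\eta(Y_t)},\qquad \hat g_i=\sum_j\hat\alpha_{ij}\phi_{ij}.$$

An estimator $\tilde g$ *retains level $i$* if $\int\tilde g\phi_{ij}=\hat\alpha_{ij}$ for all $j$. The linear estimator $\hat g_i$ retains all levels up to $i$. A thresholding estimator retains its primary level, whatever its blocks and thresholds are.

**Theorem 1.** *Let $1\le p<\infty$.*

*(i) For every $n\ge4$ and every law in $\mathcal N_n$,*
$$E|e_n(u)|^p+E|e_n(u^2)|^p\ge c\,n^{-3p-1}.$$

*(ii) For every sufficiently large even $n$ there is an exchangeable law in $\mathcal N_n$, the same for all $p$, such that*
$$E|e_n(\varphi)|^p\le C\|\varphi\|_{C^4}^p\,n^{-3p-1}\qquad\text{for all }\varphi\in C^4[0,1].$$

**Theorem 2.** *Assume (A1) and (A2), and let $1\le p<\infty$. There is $c_*>0$ such that, whenever $1/c_*\le2^i\le c_*n$, every NA sample from (1) and every estimator $\tilde g$ that retains level $i$ satisfy*
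$$E\|\tilde g-g\|_p^p\ge c\,2^{i(3p-1)}n^{-3p-1}.$$

**Theorem 3.** *Assume (A2). Let $1\le p<\infty$, $s>2/p$ and $d\ge\max\{s,\ s(3p+1)/(ps-2)\}$. Then, for large even $n$,*
$$\inf_{\mathcal L(U)\in\mathcal N_n}\ \inf_{i\ge0}\ \sup_{g\in\mathcal G_s}E\|\hat g_i-g\|_p^p\ \asymp\ n^{-\frac{ps(3p+1)}{ps+3p-1}} .$$
*The lower bound also holds for large odd $n$.*

**Remark 2.** For $p=2$ the rate is $n^{-14s/(2s+5)}$. At $s=2$ this is $n^{-28/9}$, compared with $n^{-4/5}$ in [1]. By Theorem 2, block thresholding in the spline basis with a slowly growing primary level has mean integrated squared error at least $cn^{-7}$. This is true under every NA law, even when $g\equiv1$.

**Remark 3.** The limit is imposed by NA. If arbitrary laws with uniform marginals are allowed, the same estimator attains $n^{-psd/(s+d)}$, as shown at the end of Section 5. This is polynomially smaller than the rate in Theorem 3 once $d>s(3p+1)/(ps-2)$.

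**Remark 4.** Our densities need not be periodic, so we use wavelets on the interval. The lower bounds in Theorems 2 and 3 are not claimed for the periodic basis of [1], or for arbitrary estimators. The laws that attain the bounds depend on $n$.

## 4. Examples

Let $n$ be even. Divide $[0,1]$ into $n/2$ *strata* of length $2/n$, each consisting of two *cells* of length $1/n$. In stratum $j$, with midpoint $c_j$, place the two points
$$c_j-V_j/n,\qquad c_j+V_j/n, \tag{3}$$
where the *offset* $V_j$ is uniform on $[0,1]$. Let $U_1,\dots,U_n$ list these points in an independent, uniformly random order. Whatever the joint law of the offsets, $U$ is exchangeable with uniform marginals, and affine functions are integrated exactly on every stratum.

**Example 1.** Independent offsets give Haber's rule [8]. Repeated use of Lemma 2(i) below shows that it is NA.

**Example 2.** Let $6$ divide $n$. On each group of three adjacent strata, take as offsets the absolute coordinates of a uniform point on the unit sphere. They are uniform by Archimedes' theorem, and their squares add up to one. Hence $e_n(u)=e_n(u^2)=0$. By Theorem 1(i), this sample is not NA.

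**Example 3.** The sample of Theorem 1(ii) uses higher-degree versions of the rule in Example 2 on groups of strata. Each group is made to fail occasionally, and the expected total number of failures is $O(1/n)$. This is enough to restore NA.

**Table 1.** Root mean square of $e_n(\varphi)$ for smooth $\varphi$.

| NA sample | Order |
|---|---|
| Independent | $n^{-1/2}$ |
| Stratified [7] | $n^{-3/2}$ |
| Stratified and antithetic [8] | $n^{-5/2}$ |
| Theorem 1 (best possible) | $n^{-7/2}$ |

## 5. Proofs of the Theorems

Lemma 1 yields the lower bounds. Lemma 2 is the criterion for NA, and Lemmas 3–5 supply the parts of the construction.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be NA with a common density satisfying $0<f_-\le f\le f_+$ on $[0,1]$. Put $z_0=1/(4f_+n)$ and $z_1=2/(f_-n)$, and assume $2z_1\le1$. Let $\lambda>0$ and $\Lambda\ge1$. Suppose that for each $z\in[z_0,z_1]$ a $C^1$ function $T_z$ satisfies*
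$$\lambda\le\frac{T_z'(y)}{y-z}\le\Lambda\lambda\quad(y\le2z_1,\ y\ne z),\qquad T_z'(y)\ge0\quad(y\ge2z_1).$$
*Then there is $z\in[z_0,z_1]$ such that, for all real $\theta$ and $p\ge1$,*
$$E\Big|\sum_tT_z(Y_t)-\theta\Big|^p\ge c\,\lambda^pn^{-2p-1},$$
*where $c$ depends only on $p,f_-,f_+,\Lambda$.*

**Proof.** The union bound gives $P(\min_tY_t<z_0)\le1/4$. By NA, $P(\min_tY_t>z_1)\le(1-2/n)^n<1/4$. Cover $[z_0,z_1]$ by boundedly many intervals of length $z_0/(4\sqrt\Lambda)$. One of them, $[z,z']$ with $z\in[z_0,z_1]$, contains the minimum with probability at least a constant $c_0>0$.

Put $T=T_z$ and $\tau=\lambda z_0^2/32$. After changing $\theta$, we may assume $T(z)=0$. Then
$$T\ge0\ \text{ on }[0,1],\qquad T\ge4\tau\ \text{ on }[0,z/2],\qquad T\le\tau\ \text{ on }[z,z'].$$
Define
$$S=\sum_tT(Y_t),\qquad S_t=\sum_{u\ne t}T(Y_u)I(Y_u\ge z),\qquad \Xi=\tau^{-p}E|S-\theta|^p .$$
If $Y_t$ is the minimum, $Y_t\in[z,z']$ and $|S-\theta|<\tau$, then $S_t>\theta-2\tau$. By Markov's inequality,
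$$\sum_tP(S_t>\theta-2\tau)\ge c_0-\Xi .$$

Let $\nu$ count the indices $t$ with $Y_t\le z/2$ and $S_t>\theta-2\tau$. The variable $S_t$ is a non-decreasing function of the observations other than $Y_t$, so NA gives
$$E\nu\ge F(z/2)(c_0-\Xi).$$
If $\nu\ge1$, then $S-\theta>4\tau\nu-2\tau\ge\tau\nu$. Hence $\Xi\ge E\nu$. It follows that $\Xi\ge c_0F(z/2)/2\ge c/n$. □

For the next lemma, consider $m$ adjacent strata carrying the points (3), with an arbitrary joint law of offsets in $[0,1]$. Number the points $x_1\le\dots\le x_{2m}$ by their cells. Independently of everything else, give the letter $A$ to a uniformly chosen set of $a$ cells, and the letter $B$ to the others. Let $G$ be a bounded symmetric non-increasing function of the points with letter $A$. Let $H$ be such a function of the points with letter $B$.

**Lemma 2.** *Let $\sigma$ be a random element that determines $V_1$, and let $\mathcal S$ be the $\sigma$-field generated by it and the first two letters. Then*
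$$\operatorname{Cov}\big(E[G\mid\mathcal S],E[H\mid\mathcal S]\big)\le0$$
*in each of the following cases.*

*(i) $\sigma=V_1$ is independent of $(V_2,\dots,V_m)$.*

*(ii) For some $w\ge1$ and $\varepsilon$ with $10w/m\le\varepsilon\le1$, the vector $(\sigma,V_2,\dots,V_w)$ is independent of $(V_{w+1},\dots,V_m)$, and*
$$\mathcal L(V_2,\dots,V_w\mid\sigma)\ge\varepsilon\,\mathcal L(V_2,\dots,V_w)\quad\text{a.s.} \tag{4}$$

We call the first $w$ strata the *window*.

**Proof.** We may assume $1\le a\le2m-1$.

(i) Let $\zeta$ count the letters $A$ in the first stratum. Exchanging a random later $A$ with a random $B$ in that stratum shows that $E[G\mid\zeta]$ is non-decreasing in $\zeta$ and $E[H\mid\zeta]$ is non-increasing. Their covariance is therefore non-positive.

Given $\zeta=0$ or $\zeta=2$, one of $E[G\mid\mathcal S]$ and $E[H\mid\mathcal S]$ is constant. Given $\zeta=1$, the $A$-point is at some $y$ and the $B$-point is at $2c_1-y$. The two conditional expectations are then oppositely monotone in $y$. So the conditional covariances are non-positive too.

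(ii) Put $W=2w$, $\delta=w/m\le1/10$, $\pi_A=a/(2m)$ and $\pi_B=1-\pi_A$. Let $x=(x_1,\dots,x_W)$ be any configuration with one point in each of the first $W$ cells. For a possible initial word $v$ of length at most two, let $G_v(x)$ be the mean of $G$ when the letters begin with $v$ and the window points are at $x$. The points outside the window keep their law. Define $H_v(x)$ in the same way.

These functions are non-increasing in $x$. Exchanging letters as in (i) gives
$$G_{AA}\ge G_A\ge G_{AB}\ge G_{BA}\ge G_B\ge G_{BB}, \tag{5}$$
where impossible words are omitted. Every statement about $G$ has a counterpart for $H$ with $A$ and $B$ interchanged.

Let $x^*$ put each window point at the left end of its cell. Subtract constants so that $G_B(x^*)=H_A(x^*)=0$. We claim that
$$G_\emptyset(x)\ge\delta G_B(x),\qquad G_A(x)\ge(1-\delta)G_{AB}(x_1,x_2^*,\dots,x_W^*)+\delta G_{AB}(x). \tag{6}$$

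To see this, choose the $A$-cells by first deleting a uniform cell $J$ and then choosing $a$ ranks uniformly among the remaining cells. Conditioning on the first letter being $B$ amounts to setting $J=1$. The remaining point of rank $k$ is always at most $x_{k+1}$, so the mean of $G$ given $J$ is at least $G_B(x)$. If $J\ge W$ and $k<W$, that point is $x_k\le x_{k+1}^*$, so the mean is at least $G_B(x^*)=0$.

Since $P(J<W)\le\delta$ and $G_B(x)\le0$, the first inequality follows. For the second, fix the first letter as $A$ and apply the same argument to cells $2,\dots,2m$, using $(W-2)/(2m-1)\le\delta$.

Now evaluate at the random window configuration, and write $\bar G_v=E[G_v(x)\mid\sigma]$ and $\bar H_v=E[H_v(x)\mid\sigma]$. Set
$$D=-\bar G_B,\qquad R=\bar G_\emptyset+\delta D,\qquad \Delta=\bar G_A-\bar G_{AB},\qquad M=G_{AB}(x_1,x_2^*,\dots,x_W^*).$$
Let $D',R',\Delta',M'$ be their counterparts for $H$. All eight are non-negative by (5), (6) and the normalization. Also, $M$ is a non-decreasing function of $V_1$.

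We have $\pi_A\bar G_A=R+(\pi_B-\delta)D$, and similarly for $H$. Split the covariance according to the information in $\sigma$ and the first letter, and then the second letter. This gives
$$\begin{aligned}-\operatorname{Cov}={}&E\big[RD'+R'D+(1-2\delta)DD'\big]+E\bar G_\emptyset\,E\bar H_\emptyset\\&+\pi_AE\big[\Delta(\bar H_A-\bar H_{AA})\big]+\pi_BE\big[\Delta'(\bar G_B-\bar G_{BB})\big].\end{aligned} \tag{7}$$
If $AA$ is impossible, then $\Delta=0$ and terms containing $\Delta$ are read as zero. The same convention applies to $BB$ and $\Delta'$.

Since $\bar G_A\le M+\Delta$, we have $-\delta ED\le E\bar G_\emptyset\le\pi_AE(M+\Delta)$. With the counterpart for $H$, this yields
$$E\bar G_\emptyset\,E\bar H_\emptyset\ge-\delta\pi_AE(M+\Delta)\,ED'-\delta\pi_BE(M'+\Delta')\,ED. \tag{8}$$
By (5) and (6), $\bar G_A-\bar G_B\ge\max\{\Delta,(1-\delta)M\}$. Moreover, $R+(1-\delta)D=\pi_A(\bar G_A-\bar G_B)$. Hence
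$$R+\frac{1-2\delta}{2}D\ \ge\ \frac{1-2\delta}{2(1-\delta)}\,\pi_A(\bar G_A-\bar G_B)\ \ge\ \frac{\pi_A}{5}(M+\Delta). \tag{9}$$
Insert (8), (9) and the counterpart of (9) into (7). Use $\bar H_A-\bar H_{AA}\ge0$ and $D'+\bar H_A-\bar H_{AA}=-\bar H_{AA}$. By symmetry, it remains to prove
$$E[MD']+E[\Delta(-\bar H_{AA})]\ge5\delta\,E(M+\Delta)\,ED'. \tag{10}$$

Write $\xi=(V_2,\dots,V_w)$. The function $-H_{AA}$ depends only on $\xi$, and $-H_{AA}\ge-H_A\ge0$. Thus (4) gives
$$-\bar H_{AA}\ge\varepsilon ED'.$$

Next, $-H_A=h(V_1,\xi)$ is non-negative and non-decreasing in $V_1$, because $H_A$ does not depend on $x_1$. Let $\mathcal E$ be an event $\{V_1\ge v\}$ or $\{V_1>v\}$ of positive probability. By (4), $E[D'\mid\mathcal E]\ge\varepsilon Eh(v,\xi)$. Therefore
$$ED'\le E[D'\mid\mathcal E]+Eh(v,\xi)\le\frac2\varepsilon E[D'\mid\mathcal E].$$
Integrating over the level sets of $M$ gives $E[MD']\ge(\varepsilon/2)\,EM\,ED'$. Since $\varepsilon\ge10\delta$, (10) follows. □

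Call a point $\theta\in[0,1]^2$ a *seed*. Identify it with the unit vector of height $2\theta^{(1)}-1$ and longitude $2\pi\theta^{(2)}$. This map is $\frac12$-Hölder and sends the uniform law to the uniform law on the sphere. A set of points in an interval $\Gamma$ is *exact* if $n^{-1}\sum q(x_k)=\int_\Gamma q$ for all polynomials $q$ of degree at most $d$.

The next lemma combines Prouhet's classical partition with the projection of spherical designs; see [15] for the latter idea.

**Lemma 3.** *There are two coprime integers $L\ge19$, depending only on $d$, each with the following property. There are $\frac12$-Hölder functions $v_0,\dots,v_{L-1}:[0,1]^2\to[0,1]$, each sending the uniform law to the uniform law, such that for every seed $\theta$ the offsets $v_j(\theta)$ give an exact set on $L$ adjacent strata.*

**Proof.** Seymour and Zaslavsky [14] proved that, for every large $k$, there are points $z_0,\dots,z_{k-1}$ on the unit sphere of $\mathbb R^3$ over which every polynomial of degree at most $d$ has its spherical mean. Take $L=k^{d+1}$. Two consecutive values of $k$ give coprime lengths.

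Let $r(j)$ be the sum of the base-$k$ digits of $j$, modulo $k$. For a $k$-th root of unity $\omega\ne1$, the polynomial
$$\sum_{j<L}\omega^{r(j)}x^j=\prod_{l=0}^d\sum_{t<k}\omega^tx^{tk^l}$$
vanishes to order at least $d+1$ at $x=1$. Hence a polynomial in $j$ of degree at most $d$ has the same sum over each class $\{j:r(j)=r\}$.

Put $v_j(\theta)=|\langle\theta,z_{r(j)}\rangle|$, which is uniform by Archimedes' theorem. For a polynomial $q$ of degree at most $d$, the error on stratum $j$ has the form
$$\sum_{1\le l\le d/2}q_l(j)\Big(v_j^{2l}-\frac1{2l+1}\Big),$$
with polynomials $q_l$ of degree at most $d$. Sum first within the classes. Then use $\sum_{r<k}\langle\theta,z_r\rangle^{2l}=k/(2l+1)$. The total is zero. □

Giving one seed to several strata would violate (4). The next two lemmas produce seeds that almost always agree, or nearly agree, and still satisfy a bound like (4). The first is a weighted version of the Blackwell–MacQueen urn [16].

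**Lemma 4.** *Let $0<\gamma_1,\dots,\gamma_N\le1/2$, and let $\rho_0$ be the uniform law on seeds. Successively draw $\theta_k$ from $\rho_{k-1}$ and put $\rho_k=\gamma_k\rho_{k-1}+(1-\gamma_k)\delta_{\theta_k}$. Then each $\theta_k$ is uniform, and*
$$P(\theta_{k+1}\ne\theta_k)\le\prod_{j\le k}2\gamma_j,\qquad \mathcal L(\theta_{>k}\mid\theta_{\le k})\ge2^{-N}\gamma_k\,\mathcal L(\theta_{>k}\mid\theta_{<k}).$$

**Proof.** The measures $\rho_k$ form a martingale, which gives uniformity. Let $h_k$ be the probability that two conditionally independent draws from $\rho_k$ differ. Then $h_k=(2\gamma_k-\gamma_k^2)h_{k-1}$ and $P(\theta_{k+1}\ne\theta_k)=\gamma_kh_{k-1}$. This proves the first bound.

Given $\theta_{<k}$, generate the remaining seeds by a random forest. Each $i>k$ independently chooses a parent $j\in[k,i)$ with probability $(1-\gamma_j)\prod_{j<l<i}\gamma_l$. It is a root with the remaining probability $\prod_{k\le l<i}\gamma_l$. The roots, including $k$, draw independently from $\rho_{k-1}$, and children copy their parents.

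If $k$ has children, turn its first child into a root and attach the other children of $k$ to that child. This leaves the law of $\theta_{>k}$ given the forest unchanged, and makes $\theta_{>k}$ independent of $\theta_k$. The change for the first child multiplies the probability of the forest by at least $\gamma_k$. Each other change multiplies it by at least one, because $\gamma_i\le1/2$. At most $2^N$ forests have the same image. The second bound follows. □

**Lemma 5.** *Fix $L$ and put $\ell=\lceil\log^2n\rceil$. Take a uniform seed $\theta$. Report each of the first $\ell$ binary digits of each coordinate $\ell$ times, with independent errors of probability $1/3$. Call the reports $\sigma_1,\dots,\sigma_{2\ell^2}$. Given all reports, draw $\theta_1,\dots,\theta_L$ independently from the posterior law of $\theta$.*

*Then each $\theta_j$ is uniform. Outside an event of probability $2\ell Le^{-\ell/18}$, all $\theta_j$ share the first $\ell$ digits of both coordinates. Moreover,*
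$$\mathcal L(\theta_1,\dots,\theta_L\mid\sigma_{\le k})\ge4^{-L}\mathcal L(\theta_1,\dots,\theta_L\mid\sigma_{<k}).$$

**Proof.** Write $\sigma$ for the vector of reports. Each pair $(\sigma,\theta_j)$ has the law of $(\sigma,\theta)$. By Hoeffding's inequality, each digit of $\theta_j$ therefore agrees with a strict majority of its reports, except with probability $e^{-\ell/18}$.

The joint density of $(\sigma,\theta_1,\dots,\theta_L)$ is $P(\sigma)^{1-L}\prod_jP(\sigma\mid\theta=\theta_j)$. Flipping one report changes it by a factor of at most $2^{2L-1}$. Thus $P(\sigma_k\mid\sigma_{<k},\theta_1,\dots,\theta_L)\ge4^{-L}$, and Bayes' formula gives the last claim. □

**Proposition 1.** *Fix $d$. For large even $n$, there is an NA sample of the form (3), with uniform offsets, whose strata are grouped into clusters of boundedly many adjacent strata. On all but a random number $Z$ of the clusters, the points lie within $r_n$ of those of an exact set. Here $r_n$ decays faster than every power of $n$, and*
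$$EZ^p\le C_p/n\qquad(p\ge1).$$

**Proof.** Partition the strata into clusters of the two lengths in Lemma 3. This is possible for large $n$ because the lengths are coprime. Let $L_0$ be the larger length. Divide the clusters into consecutive left, middle and right groups. The middle group has $n^{1/4}+O(1)$ strata, and the right group has $n^{1/2}+O(1)$ strata.

We visit one stratum at each step: first the right group from right to left, then the left group from left to right, and finally the middle group from left to right. Each stratum receives a seed, and its offset is the corresponding function $v_j$ of that seed. Different clusters use independent randomness. Put $\gamma=n^{-1/9}$.

- **The two clusters touching $0$ and $1$.** Use Lemma 4 with $N=L$, $\gamma_1=40L_02^{L_0}/n$, and $\gamma_k=\gamma$ for $k\ge2$. The $k$-th stratum visited receives $\theta_k$, which is revealed at that step.
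- **The other left and right clusters.** Use Lemma 4 with $N=18+L$ and all $\gamma_k=\gamma$. Reveal the first 18 seeds, one at a time, during the last 18 steps of the previously visited cluster. The $k$-th stratum visited receives $\theta_{18+k}$, which is revealed at that step.
- **The middle clusters.** Use Lemma 5. There are $O(n^{1/4}\log^4n)$ reports in total. Reveal them one at a time while the right group is visited, starting at its second step.

All offsets are uniform.

**Part one: Accuracy.** Let $Z$ count the left and right clusters whose strata do not all receive the same seed, together with the middle clusters whose seeds do not share the digits in Lemma 5. All other clusters have the required accuracy, with $r_n=C2^{-\ell/2}$. By Lemmas 4 and 5,
$$EZ\le C\big(n^{-1}+n\gamma^{19}+n\ell e^{-\ell/18}\big)\le C/n .$$
Since $Z$ is a sum of independent indicators, $EZ^p\le C_p(Ee^Z-1)\le C_p/n$.

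**Part two: Negative association.** It suffices to check Definition 1 for complementary sets $A,B$. Give each cell the letter of the set containing its label. Given the points and the letters, the orders within $A$ and within $B$ are independent and uniform. We may therefore symmetrize $G$ and $H$ without changing their covariance.

At each step, reveal the two letters and the offset of the current stratum, together with the seeds and reports scheduled above. At the end, $G$ and $H$ are known. Their covariance is thus the sum of the expected conditional covariances of their martingale increments.

Given the past, the unvisited strata are adjacent, and their letters are uniformly arranged and independent of the offsets. Different clusters remain independent. After reflecting the interval and changing the signs of both functions when necessary, we are in the setting of Lemma 2, with $m$ the number of unvisited strata. There are four kinds of step.

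1. *The first step at either end.* Only one seed is revealed. Take the current cluster as the window. Then $w\le L_0$ and $m\ge n/4$, and Lemma 4 gives (4) with $\varepsilon=40L_0/n\ge10w/m$.
2. *Any other step in the right group.* At most two seeds and one report are revealed, from different clusters. The bounds in Lemmas 4 and 5 multiply, so (4) holds with $\varepsilon=cn^{-2/9}$. Take all unvisited right and middle strata as the window. Then $w/m=O(n^{-1/2})$.
3. *Any other step in the left group.* Again (4) holds with $\varepsilon=cn^{-2/9}$. Take as the window the rest of the current cluster and the next cluster. The middle group is still unvisited, so $w/m=O(n^{-1/4})$.
4. *A step in the middle group.* All reports are known, so the remaining offsets are conditionally independent.

In cases 1–3, the window contains all unvisited strata of every cluster from which information is revealed, and it ends at a cluster boundary. So Lemma 2(ii) applies for large $n$. In case 4, Lemma 2(i) applies. Every conditional covariance is non-positive, and the sample is NA. □

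**Proof of Theorem 1.** (i) Apply Lemma 1 with $f=1$, $T_z(y)=(y-z)^2$ and $\theta=n\int T_z$. For some $z\in[0,1]$ we get
$$E|e_n(u^2)-2ze_n(u)|^p\ge cn^{-3p-1},$$
which implies the claim.

(ii) Use Proposition 1 with $d=3$. On an accurate cluster, approximate $\varphi$ by a cubic Taylor polynomial. On each of the other $Z$ clusters, approximate it by an affine function, which (3) always integrates exactly. This gives
$$|e_n(\varphi)|\le C\|\varphi\|_{C^4}\big(n^{-4}+r_n+Zn^{-3}\big).$$
Take $p$-th moments and use $4p\ge3p+1$. □

**Proof of Theorem 2.** Put $b=2^{-i}$ and $\kappa_0=2^{d-1}$. For $|\kappa-\kappa_0|\le1$ and $t\ge0$, let
$$\chi(t)=(2-t)_+^d-\kappa(1-t)_+^d\ge0 .$$
Then $\chi(\cdot/b)\in\mathcal V_i$. Define
$$\bar\chi=\int_0^1\chi(y/b)g(y)\,dy\in[0,Cb],\qquad T(y)=\frac{\bar\chi-\chi(y/b)}{\eta(y)}.$$
Because $\tilde g$ retains level $i$,
$$\int_0^1\chi(y/b)\,(g-\tilde g)(y)\,dy=\frac{\hat\mu}{n}\sum_tT(Y_t).$$
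Hölder's inequality and $\hat\mu\ge\min\eta$ give
$$\|\tilde g-g\|_p\ge c\,b^{1/p-1}n^{-1}\Big|\sum_tT(Y_t)\Big|. \tag{11}$$

We now choose $\kappa$ so that Lemma 1 applies. With $t=y/b$, write
$$b\,\eta(y)T'(y)=\Psi(t):=-\chi'(t)+b\big(\bar\chi-\chi(t)\big)\frac{-\eta'(y)}{\eta(y)}.$$
By (A2), $-\eta'/\eta$ is bounded and non-negative. Hence $\Psi\ge0$ for $t\ge2$. For $1\le t\le2$ and small $b$,
$$\Psi(t)\ge d(2-t)^{d-1}-Cb(2-t)^d\ge0 .$$
On $[0,1]$,
$$\Psi(t)=h(t)-d(\kappa-\kappa_0)(1-t)^{d-1}+O(b),\qquad h(t)=d\big[(2-t)^{d-1}-(2-2t)^{d-1}\big],$$
where the remainder is bounded in $C^1$ and continuous in $\kappa$. Here $h(0)=0$, $h'(0)>0$, and $h>0$ on $(0,1]$.

Let $z\in[z_0,z_1]$, so that $z/b\le Cc_*$. The intermediate value theorem gives $\kappa=\kappa_0+O(b+z/b)$ with $\Psi(z/b)=0$. For small $c_*$, there is then a fixed $t_1>2z_1/b$ such that $c\le\Psi'\le C$ on $[0,t_1]$ and $\Psi>0$ on $[t_1,1]$.

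Thus the functions $T=T_z$ satisfy the hypotheses of Lemma 1 with $\lambda=cb^{-2}$ and bounded $\Lambda$. Combining that lemma, at $\theta=0$, with (11) gives
$$E\|\tilde g-g\|_p^p\ge c\,b^{1-p}n^{-p}\cdot b^{-2p}n^{-2p-1}=c\,b^{1-3p}n^{-3p-1}. \qquad\square$$

**Proof of Theorem 3.** Choose $i_n$ with
$$b_n=2^{-i_n}\asymp n^{-(3p+1)/(ps+3p-1)}.$$
Since $ps>2$, we have $b_n\to0$ and $nb_n\to\infty$. The claimed rate is $b_n^{ps}\asymp b_n^{1-3p}n^{-3p-1}$.

**Part one: Lower bound.** If $i\ge i_n$, then $\hat g_i$ retains level $i_n$, and Theorem 2 applies with $g\equiv1$.

If $i<i_n$, take $g(y)=1+c2^{-is}\sin(2\pi2^iy)$, which belongs to $\mathcal G_s$ for small $c$. The function $\sin(2\pi t)$ has positive $L^p[0,1]$ distance from the polynomials of degree $d$. Rescaling on each knot interval gives $\|v-g\|_p\ge c2^{-is}\ge cb_n^s$ for all $v\in\mathcal V_i$, and in particular for $v=\hat g_i$.

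**Part two: Upper bound.** Take $U$ from Proposition 1, and let $Y_t=Q(U_t)$ with $Q=F^{-1}$. By (A1) and (A2), $\|Q\|_{C^{s+1}}\le C$ uniformly over $\mathcal G_s$. Let $b=2^{-i}\ge1/n$ and $T_x=\mathcal K_i(x,\cdot)/\eta$. Since $ET_x(Y_1)=\mathcal K_ig(x)/\mu$ and $E[1/\eta(Y_1)]=1/\mu$,
$$\hat g_i(x)-\mathcal K_ig(x)=\hat\mu\big[e_n(T_x\circ Q)-\mathcal K_ig(x)\,e_n((1/\eta)\circ Q)\big]. \tag{12}$$

For a cluster $\Gamma$ with left end $u_\Gamma$, put
$$\omega_\Gamma(x)=b^{-1}e^{-c|x-Q(u_\Gamma)|/b}.$$
Because $Q'$ is bounded above and below,
$$\frac1n\sum_\Gamma\omega_\Gamma(x)\le C,\qquad \|\omega_\Gamma\|_p\le Cb^{1/p-1}. \tag{13}$$
Extend $T_x$ beyond $0$ and $1$ by its Taylor polynomials of degree $d-1$. By (2), $|T_x^{(k)}|\le Cb^{-k}\omega_\Gamma(x)$ for $k\le d$, within distance $O(1/n)$ of $Q(u_\Gamma)$.

On $\Gamma$, the function $Q$ differs from its Taylor polynomial $Q_\Gamma$ of degree $\lceil s\rceil$ by $O(n^{-s-1})$. Replacing $Q$ by $Q_\Gamma$ therefore changes $T_x\circ Q$ by at most $Cn^{-s}\omega_\Gamma(x)$. The $k$-th derivative of $T_x\circ Q_\Gamma$ is bounded by $Cb^{-k}\omega_\Gamma(x)$ for $k\le d$. Consequently, on $\Gamma$, the function $T_x\circ Q$ is

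- within $C\omega_\Gamma(x)\{n^{-s}+(nb)^{-d}\}$ of a polynomial of degree $d-1$;
- within $C\omega_\Gamma(x)\{n^{-s}+(nb)^{-2}\}$ of an affine function.

Use the first approximation on the accurate clusters, where the effect of $r_n$ is absorbed by the term $n^{-s}$. Use the second on the other $Z$ clusters. By (13), with the norm taken in $x$,
$$\|e_n(T_x\circ Q)\|_p\le C\big\{n^{-s}+(nb)^{-d}+Zb^{1/p}(nb)^{-3}\big\}.$$
The same argument gives $|e_n((1/\eta)\circ Q)|\le C(n^{-s}+n^{-d}+Zn^{-3})$, which is no larger up to a constant.

The factors $\hat\mu$ and $\mathcal K_ig$ in (12) are bounded. Adding the bias from (2), we obtain
$$E\|\hat g_i-g\|_p^p\le C\big\{b^{ps}+(nb)^{-pd}+b^{1-3p}n^{-3p}\,EZ^p\big\}. \tag{14}$$
Take $b=b_n$. The condition on $d$ gives $(nb_n)^{-d}\le Cb_n^s$, and Proposition 1 gives $EZ^p\le C/n$. This proves the upper bound. □

Finally, if NA is not required, give all strata of each cluster the same uniform seed. Then $Z=0$, and (14) with $b\asymp n^{-d/(s+d)}$ proves Remark 3.
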